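# The Sample Complexity of Learned Filtrations in Persistent Homology Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistent homology layer learns a scalar function on its input, computes the barcode of that function, and sums a weight over the bars. Generalization bounds are available when the function is fixed. We determine the cost of learning it. Consider a $D$-dimensional image of resolution $n$ with Lipschitz features, a bounded-norm linear filtration, and bars weighted by the $q$-th power of their length. Up to logarithmic factors, the minimax excess risk of the normalized layer with $m$ samples is

$$\frac{\min\{n,\sqrt m\}^{\kappa}}{\sqrt m},\qquad \kappa=\frac{\min\{q-1,\ (D-1)(D+1-q)_+\}}{D}.$$

For fixed accuracy, a number of samples polylogarithmic in the resolution therefore always suffices. Linear weights give the rate $m^{-1/2}$, and the hardest weight is $q=D$. The upper bound rests on a new stability theorem for barcodes in terms of total variation, and it extends to two-layer filtration networks of any width.

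## 1 Introduction

Persistent homology summarizes a function on a complex by a multiset of intervals, which record the lifetimes of components and holes in its sublevel sets. This summary is differentiable almost everywhere. The function, called the *filtration*, can therefore be trained with the rest of a model (Hofer et al., 2020; Brüel-Gabrielsson et al., 2020; Carrière et al., 2021). The barcode is usually converted to a prediction by a weighted sum over its bars, as in persistence images (Adams et al., 2017) and PersLay (Carrière et al., 2020).

Such a layer is hard to analyze. An image can produce about as many bars as it has pixels, and the two endpoints of a bar can come from distant pixels. A small change in the filtration can move every bar and change which pixels are paired. This leads to the question we study: *how many samples does it take to learn a filtration, and how does the answer depend on the resolution?*

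Classical stability theorems do not answer it. A checkerboard of amplitude $1/n$ is uniformly close to zero, yet its total persistence has the largest order possible for a Lipschitz image. An analysis in the supremum norm must resolve filtrations to accuracy $1/n$, and a norm-based bound then asks for $n^2$ samples.

We give matching upper and lower bounds, up to logarithms, for every dimension $D$ and every weight exponent $q\ge1$. The main observation is that the bars inside any window of values can be *re-paired locally*, so that each birth cell is a face of its new death cell. A smooth readout therefore responds to a perturbation mainly through its differences between neighboring pixels. All of these differences can be covered at logarithmic cost. For planar images, the resulting sample complexities at accuracy $\varepsilon$ are as follows, with logarithms omitted.

| Bar weight | From supremum-norm stability | This paper (tight) |
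|---|---|---|
| $q=1$ | $n^2\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $q=2$ | $n^2\varepsilon^{-2}$ | $\min\{n\varepsilon^{-2},\ \varepsilon^{-4}\}$ |
| $q\ge3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

### 1.1 Related work

**Generalization of topological layers.** The closest work is that of Brilliantov et al. (2024), who prove PAC-Bayes bounds for PersLay and its combination with graph networks. Their main bounds take the filtration as given. We know of no earlier tight bounds for learned filtrations.

**Stability of barcodes.** Bottleneck stability is due to Cohen-Steiner et al. (2007). Cohen-Steiner et al. (2010) count the bars of Lipschitz functions and deduce stability of total persistence for large exponents. The threshold $q=D+1$ for Lipschitz stability also appears in Kusano et al. (2016) and Divol and Polonik (2019). Skraba and Turner (2020) prove Wasserstein stability in cellular $\ell_p$ norms. All of these measure a perturbation by its values, whereas our theorem also uses its differences. Related phenomena are the link between total variation and persistence in one dimension (Plonka and Zheng, 2016) and the near-additivity of persistent Betti numbers (Hiraoka et al., 2018). Our proof uses the submatrix description of the pairing and the linear interpolation argument of Cohen-Steiner et al. (2006).

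**Norm-based capacity bounds.** Zhang (2002) showed that $\ell_\infty$ log-covering numbers of linear classes grow logarithmically with the number of points. We apply his bound to all pairs of a sample and a position at once. This technique was used for attention by Edelman et al. (2022) and for pooling by Vardi et al. (2022).

## 2 Background and notation

Fix an integer $D\ge1$ and a real $q\ge1$. The constant $C$ and the symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $D$ and $q$. Distances and Lipschitz constants on $[0,1]^D$ refer to the $\ell_1$ norm.

**Barcodes.** Let $K$ be a finite simplicial or cubical complex. A function $f$ on its vertices extends to cells by $f(\sigma)=\max_{v\in\sigma}f(v)$. We write $\mathrm{Dgm}^j(f)$ for the multiset of finite bars $(b,d)$ of the sublevel filtration in degree $j$, over a fixed field.

The bars are computed as follows (Zomorodian and Carlsson, 2005; Cohen-Steiner et al., 2006). Order the cells so that $f$ is nondecreasing and faces precede cofaces. Let $M$ be the boundary matrix, with rows indexed by $j$-cells and columns by $(j+1)$-cells. There is an invertible upper triangular $U$ such that the nonzero columns of $MU$ have their last nonzero entries in distinct rows. The positions $(\sigma,\tau)$ of these entries form the *pairing* $P$. Each pair has $f(\sigma)\le f(\tau)$, and the pairs with strict inequality give the bars $(f(\sigma),f(\tau))$.

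We use the following form of the stability theorem (Cohen-Steiner et al., 2007; Chazal et al., 2009). Suppose two functions on a space have finite barcodes and differ by at most $\rho$ everywhere. Then their barcodes are at *bottleneck distance* at most $\rho$. That is, their bars can be matched to one another or to the diagonal while moving each endpoint by at most $\rho$.

**Covering numbers.** Let $\mathcal N_\infty(\mathcal F,\varepsilon,m)$ be the size of a smallest subset of $\mathcal F$ that approximates every member within $\varepsilon$ on $m$ given points, maximized over those points. For linear functionals of norm at most one on the unit ball of a Hilbert space, Zhang (2002, Theorem 4) gives

$$\log\mathcal N_\infty(\mathcal F_{\rm lin},\eta,N)\lesssim\eta^{-2}\log(eN/\eta),\qquad 0<\eta\le1.\tag{1}$$

**Generalization bounds.** Losses take values in $[0,1]$ and are $1$-Lipschitz in the prediction. We use the standard chaining bound (Dudley, 1967; Bartlett and Mendelson, 2002).

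**Lemma 2.1.** *Let $\varepsilon_0\ge\dots\ge\varepsilon_I>0$, and suppose $\mathcal F$ is bounded by $\varepsilon_0$. With probability at least $1-\delta$ over $m$ i.i.d. samples,*

$$\sup_{F\in\mathcal F}\big|\mathsf{risk}(F)-\widehat{\mathsf{risk}}(F)\big|\lesssim\varepsilon_I+\sum_{i=1}^I\varepsilon_{i-1}\sqrt{\frac{\log\mathcal N_\infty(\mathcal F,\varepsilon_i,m)}m}+\sqrt{\frac{\log(2/\delta)}m}.$$

## 3 Abstractions of persistence layers

### 3.1 Filtrations

Let $K_n$ be the cubical complex on the grid $V_n=\{0,\frac1n,\dots,1\}^D$. For a function on $V_n$, define the bounded Lipschitz norm

$$\|f\|_{\rm BL}=\max\Big\{\max_v|f(v)|,\ \ n\max_{v\sim v'}|f(v)-f(v')|\Big\},$$

where $v\sim v'$ ranges over grid edges. An *input* is a map $x:V_n\to\mathcal H$ into a Hilbert space, with $\|x\|_{\rm BL}\le1$. The vector $x(v)$ may be a patch, a kernel feature, or the output of a frozen network.

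A *filtration class* $\mathcal G$ is a set of maps $x\mapsto g_x\in\mathbb R^{V_n}$ with $\|g_x\|_{\rm BL}\le1$. We consider two examples.

- $\mathcal G_{\rm lin}$ consists of the maps $g_x(v)=\langle w,x(v)\rangle$ with $\|w\|\le1$.
- $\mathcal G_{\rm net}$ consists of the maps $g_x(v)=\sum_l a_l\,\psi(\langle w_l,x(v)\rangle)$ of any width, with $\sum_l|a_l|\le1$ and $\|w_l\|\le1$. The fixed activation satisfies $\psi(0)=0$ and $|\psi'|,|\psi''|\le1$.

### 3.2 Readouts

Let $\Theta$ be the set of $\theta\in C^2(\mathbb R^2)$ with $|\theta|,|\partial_1\theta|,|\partial_2\theta|,|\partial_1\partial_2\theta|\le1$. Define

$$F^j_\theta(f)=\sum_{(b,d)\in\mathrm{Dgm}^j(f)}(d-b)^q\,\theta(b,d).$$

Taking $\theta\equiv1$ gives the total $q$-persistence. Up to scaling, the case $q=1$ includes linear heads on linearly weighted persistence images.

**Definition 3.1 (Persistence layer).** Let $R_n=n^{(D-q)_+}$. The class of persistence layers over $\mathcal G$ is

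$$\mathcal F_{\mathcal G}=\Big\{x\mapsto \frac1{R_n}\sum_{j=0}^{D-1}F^j_{\theta_j}(g_x)\ :\ g\in\mathcal G,\ \theta_0,\dots,\theta_{D-1}\in\Theta\Big\}.$$

Both the filtration and the readout are trainable. Up to a logarithm, $R_n$ is the largest value of the unnormalized output, as follows from Theorem 4.3 and Proposition 6.1 with $\eta=1$. With $\kappa\in[0,1)$ as in the abstract, put

$$\omega_n(\eta)=\eta\cdot\min\{n,1/\eta\}^{\kappa}.$$

This function is nondecreasing, and $\omega_n(2\eta)\le2\omega_n(\eta)$.

## 4 Stability bounds for persistence readouts

Section 4.1 treats arbitrary complexes, and Section 4.2 specializes to grids. The proofs are in Appendix A.

### 4.1 Stability on a general complex

For $\alpha\le\beta$, let $P_{\alpha,\beta}$ be the set of pairs $(\sigma,\tau)\in P$ with $f(\sigma)\ge\alpha$ and $f(\tau)\le\beta$. Pairs of length zero are included.

**Lemma 4.1 (Local re-pairing).** *Let $I$ and $J$ be the sets of birth cells and death cells of $P_{\alpha,\beta}$. There is a bijection $\pi:J\to I$ such that $\pi(\tau)$ is a face of $\tau$ for every $\tau\in J$.*

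For a vertex function $h$, let $\mathrm{osc}_\tau(h)=\max_{v,v'\in\tau}|h(v)-h(v')|$. Its *total variation* is $\mathrm{TV}(h)=\sum_{\dim\tau=j+1}\mathrm{osc}_\tau(h)$.

**Theorem 4.2 (Total variation stability).** *Let $K$ be any finite simplicial or cubical complex. Let $\theta\in\Theta$, and let $\phi\in C^3(\mathbb R)$ have compact support in $(0,\infty)$. Put $F(f)=\sum_{(b,d)\in\mathrm{Dgm}^j(f)}\phi(d-b)\theta(b,d)$. For all vertex functions $f$ and $h$,*

$$|F(f+h)-F(f)|\le \mathrm{TV}(h)\int_0^\infty p\,\big(|\phi'|+2|\phi''|+|\phi'''|\big)(p)\,dp+2\|h\|_\infty\sup_{0\le s\le1}\sum_{(b,d)\in\mathrm{Dgm}^j(f+sh)}|\phi(d-b)|.$$

Bottleneck stability would multiply the Lipschitz constant of $\phi$ by the number of bars. Here the derivatives of $\phi$ multiply only $\mathrm{TV}(h)$.

**Proof overview.** Along the path $f+sh$, each bar lengthens at a rate equal to the difference of $h$ at two possibly distant vertices. Integrating by parts writes the weighted sum of these rates as a mixture of unweighted sums over windows $P_{\alpha,\beta}$. An unweighted sum does not depend on how births are matched to deaths, so Lemma 4.1 makes it local.

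### 4.2 Stability on a grid

**Theorem 4.3.** *Let $0<\eta\le1$. Suppose $\|f\|_{\rm BL},\|g\|_{\rm BL}\le1$ and $\|f-g\|_{\rm BL}\le\eta$. For every $j$ and every $\theta\in\Theta$,*

$$|F^j_\theta(f)-F^j_\theta(g)|\lesssim R_n\,\omega_n(\eta)\log(en/\eta).$$

**Proof overview.** We treat bars of length about $t$ separately for each dyadic $t$. Passing to a coarser grid decreases the total variation of $g-f$, at the price of a discretization error. For bars of length $t$, these two effects balance at resolution $\eta^{-1/D}/t$.

## 5 Capacity bounds for persistence layers

Let $\mathcal N_{\rm BL}(\mathcal G,\eta,m)$ be the covering number of $\mathcal G$ in the distance $\max_{i\le m}\|g_{x_i}-g'_{x_i}\|_{\rm BL}$, maximized over the inputs $x_1,\dots,x_m$.

**Theorem 5.1 (Capacity of a persistence layer).** *For every filtration class $\mathcal G$ and every $0<\eta\le1$,*

$$\log\mathcal N_\infty\big(\mathcal F_{\mathcal G},\ C\omega_n(\eta)\log(en/\eta),\ m\big)\le\log\mathcal N_{\rm BL}(\mathcal G,\eta,m)+C\eta^{-2}.$$

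**Corollary 5.2.** *Let $\mathcal G$ be $\mathcal G_{\rm lin}$ or $\mathcal G_{\rm net}$. For every data distribution, with probability at least $1-\delta$,*

$$\sup_{F\in\mathcal F_{\mathcal G}}\big|\mathsf{risk}(F)-\widehat{\mathsf{risk}}(F)\big|\lesssim\frac{\min\{n,\sqrt m\}^\kappa}{\sqrt m}\,\log^3(emn)+\sqrt{\frac{\log(2/\delta)}m}.$$

The same bound follows for the excess risk of empirical risk minimization. It does not depend on the feature dimension or the network width.

**Proof overview.** A cover in the BL norm is an $\ell_\infty$ cover of $O(mn^D)$ numbers, one for each vertex and each edge of each sample. That count enters only through its logarithm. The details are in Appendix B.

## 6 Persistence layers attain the bound

The following results show that the exponent $\kappa$ cannot be lowered. They use only the total $q$-persistence in degree zero, $F^0_1$.

**Proposition 6.1.** *Let $n\ge14\cdot2^D$ and $0<\eta\le1$. There are functions $u,h$ on $V_n$ with $\|u\|_{\rm BL}\le1$ and $\|h\|_{\rm BL}\le\eta$ such that*

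$$F^0_1(u+h)-F^0_1(u)\gtrsim R_n\,\omega_n(\eta).$$

**Theorem 6.2 (Minimax lower bound).** *Let $n\ge14\cdot2^D$ and $\dim\mathcal H>2m$, and use the loss $\min\{1,|\hat y-y|\}$. For every learner, proper or not, there is a distribution on which some member of $\mathcal F_{\mathcal G_{\rm lin}}$ has risk zero, while the learner's expected risk after $m$ samples is*

$$\gtrsim\frac{\min\{n,\sqrt m\}^\kappa}{\sqrt m}.$$

Together with Corollary 5.2, this determines the dimension-free sample complexity of $\mathcal F_{\mathcal G_{\rm lin}}$. In both the realizable and agnostic settings, it is $\min\{n^{2\kappa}\varepsilon^{-2},\ \varepsilon^{-2/(1-\kappa)}\}$ up to factors polylogarithmic in $n/\varepsilon$.

**Proof ideas.** We pack the cube with basins and join each one to a distant outlet by its own narrow channel. A gentle slope raises the outlet and lengthens nearly all the bars at once. The exponent comes from the number of channels that fit through a cross-section. See Appendix C.

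## 7 Conclusion and future work

We have determined, up to logarithms, the sample complexity of learning a bounded-norm linear filtration together with a smooth additive readout on Lipschitz images. The dependence on the bar weight is not monotone: for $D\ge2$, the problem is easiest at $q=1$ and $q\ge D+1$, and hardest at $q=D$.

Our lower bound uses degree zero, and we have not shown sharpness for readouts confined to a higher degree. We have not optimized the logarithms, and we make no claim about the computational cost of training. Theorem 4.2 holds on every finite simplicial complex, so it may also lead to sharp rates for graphs and meshes.

## References

- Adams, H., et al. (2017). Persistence images: a stable vector representation of persistent homology. *JMLR*.
- Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
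- Bartlett, P., Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*.
- Brilliantov, K., Souza, A., Garg, V. (2024). Compositional PAC-Bayes: generalization of GNNs with persistence and beyond. *NeurIPS*.
- Brüel-Gabrielsson, R., et al. (2020). A topology layer for machine learning. *AISTATS*.
- Carrière, M., et al. (2020). PersLay: a neural network layer for persistence diagrams and new graph topological signatures. *AISTATS*.
- Carrière, M., et al. (2021). Optimizing persistent homology based functions. *ICML*.
- Chazal, F., Cohen-Steiner, D., Glisse, M., Guibas, L., Oudot, S. (2009). Proximity of persistence modules and their diagrams. *SoCG*.
- Cohen-Steiner, D., Edelsbrunner, H., Morozov, D. (2006). Vines and vineyards by updating persistence in linear time. *SoCG*.
- Cohen-Steiner, D., Edelsbrunner, H., Harer, J. (2007). Stability of persistence diagrams. *Discrete Comput. Geom.*
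- Cohen-Steiner, D., Edelsbrunner, H., Harer, J., Mileyko, Y. (2010). Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.*
- Divol, V., Polonik, W. (2019). On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.*
- Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*
- Edelman, B., Goel, S., Kakade, S., Zhang, C. (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- Hiraoka, Y., Shirai, T., Trinh, K. D. (2018). Limit theorems for persistence diagrams. *Ann. Appl. Probab.*
- Hofer, C., Graf, F., Rieck, B., Niethammer, M., Kwitt, R. (2020). Graph filtration learning. *ICML*.
- Kolmogorov, A., Tikhomirov, V. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.
- Kusano, G., Fukumizu, K., Hiraoka, Y. (2016). Persistence weighted Gaussian kernel for topological data analysis. *ICML*.
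- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Plonka, G., Zheng, Y. (2016). Relation between total variation and persistence distance and its application in signal processing. *Adv. Comput. Math.*
- Skraba, P., Turner, K. (2020). Wasserstein stability for persistence diagrams. arXiv:2006.16824.
- Vardi, G., Shamir, O., Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. *NeurIPS*.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.
- Zomorodian, A., Carlsson, G. (2005). Computing persistent homology. *Discrete Comput. Geom.*

## A Proofs of stability bounds

### A.1 Re-pairing and total variation

*Proof of Lemma 4.1.* Let $N$ be the submatrix of $M$ with rows $f(\sigma)\ge\alpha$ and columns $f(\tau)\le\beta$. These rows form a final segment of the order, and these columns form an initial segment. Since $U$ is upper triangular, the corresponding submatrix of $MU$ is $NU'$, where $U'$ is an invertible leading block of $U$.

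The nonzero columns of $NU'$ are exactly those in $J$. Their last nonzero entries lie in distinct rows, which form $I$. Hence $(NU')[I,J]$ is triangular with nonzero diagonal after permuting its columns. It follows that $N[I,:]$ has rank $|I|=|J|$.

If $\tau\notin J$, column $\tau$ of $NU'$ vanishes, so column $\tau$ of $N$ is a combination of earlier columns. By induction, the columns in $J$ span all columns of $N$. Therefore $N[I,J]$ also has rank $|I|$ and is invertible.

Some term in the expansion of $\det N[I,J]$ is thus nonzero. This term gives a bijection $\pi:J\to I$ with $M[\pi(\tau),\tau]\ne0$ for all $\tau$. A nonzero entry of the boundary matrix means that $\pi(\tau)$ is a face of $\tau$. ∎

*Proof of Theorem 4.2.* Let $f_s=f+sh$. Split $[0,1]$ into finitely many closed intervals on whose interiors the weak order of the vertex values is constant. On each interval, we can fix one admissible order of the cells and one maximizing vertex $v_\sigma$ for every cell $\sigma$. The pairing $P$ is then fixed too. It suffices to bound the derivative of $F(f_s)$ on each interval.

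Write $b=f_s(v_\sigma)$ and $d=f_s(v_\tau)$ for a pair $(\sigma,\tau)$, and let $\Psi(b,d)=\phi'(d-b)\theta(b,d)$. Pairs of length zero contribute nothing to $F$, so we may sum over all of $P$:

$$\frac{d}{ds}F(f_s)=\sum_P\Psi(b,d)\big(h(v_\tau)-h(v_\sigma)\big)+\sum_P\phi(d-b)\big(\partial_1\theta(b,d)\,h(v_\sigma)+\partial_2\theta(b,d)\,h(v_\tau)\big).$$

The second sum is at most $2\|h\|_\infty\sum_P|\phi(d-b)|$ in absolute value.

For the first sum, compact support of $\phi$ gives

$$\Psi(b,d)=-\int_{\alpha\le b}\int_{\beta\ge d}\partial_1\partial_2\Psi(\alpha,\beta)\,d\beta\,d\alpha .$$

Also $|\partial_1\partial_2\Psi(\alpha,\beta)|\le W(\beta-\alpha)$, where $W=|\phi'|+2|\phi''|+|\phi'''|$. The absolute value of the first sum is therefore at most

$$\iint_{\alpha\le\beta}W(\beta-\alpha)\,\Big|\sum_{P_{\alpha,\beta}}\big(h(v_\tau)-h(v_\sigma)\big)\Big|\,d\alpha\,d\beta .$$

By Lemma 4.1, the inner sum equals $\sum_{\tau\in J}\big(h(v_\tau)-h(v_{\pi(\tau)})\big)$. Both $v_\tau$ and $v_{\pi(\tau)}$ are vertices of $\tau$, and every $\tau\in J$ satisfies $\alpha\le f_s(\tau)\le\beta$. We obtain the bound

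$$\sum_{\dim\tau=j+1}\mathrm{osc}_\tau(h)\iint_{\alpha\le f_s(\tau)\le\beta}W(\beta-\alpha)\,d\alpha\,d\beta=\mathrm{TV}(h)\int_0^\infty p\,W(p)\,dp .$$

Integrating over $s$ completes the proof. ∎

### A.2 Changing the resolution

Fix the degree $j$. For $f:[0,1]^D\to\mathbb R$, let $\mathrm{Dgm}_k(f)$ be the diagram of its restriction to $V_k$. The next lemma is a grid version of the bar count of Cohen-Steiner et al. (2010).

**Lemma A.1.** *Let $f$ be $2$-Lipschitz on $[0,1]^D$.*

1. *For $k'\le k$, the bottleneck distance between $\mathrm{Dgm}_k(f)$ and $\mathrm{Dgm}_{k'}(f)$ is at most $4D/k'$.*
2. *For $0<t\le2$, the diagram $\mathrm{Dgm}_k(f)$ has $\lesssim\min\{k,1/t\}^D$ bars of length at least $t/2$.*

*Proof.* Define $f^{(k)}$ to equal $f(\sigma)$ on the relative interior of each cell $\sigma$ of $K_k$. Its sublevel sets are the subcomplexes of the filtration, and $|f^{(k)}-f|\le2D/k$. The stability theorem applied to $f^{(k)}$ and $f^{(k')}$ gives part 1. Discarding infinite bars is harmless, since they can only be matched to each other.

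For part 2, $K_k$ has $(2k+1)^D$ cells, which bounds the number of bars. Let $k'=\lceil32D/t\rceil$. If $k'\le k$, part 1 gives a matching of cost at most $t/8$. Every bar of length at least $t/2$ is then matched to a distinct bar of $\mathrm{Dgm}_{k'}(f)$, and there are $\lesssim t^{-D}$ of those. ∎

### A.3 Proof of Theorem 4.3

Let $h=g-f$. Extend $f$ and $h$ to $[0,1]^D$ with the same Lipschitz constants and supremum norms, using the McShane extension followed by clipping. Then $f+sh$ is $2$-Lipschitz for all $s\in[0,1]$.

Fix a smooth $\chi\ge0$ supported in $[\frac12,2]$ with $\sum_{t\in2^{\mathbb Z}}\chi(p/t)=1$ for all $p>0$. Put $\phi_t(p)=p^q\chi(p/t)$, so that $|\phi_t^{(i)}|\lesssim t^{q-i}$ for $0\le i\le3$. Define

$$F_{t,k}(f)=\sum_{(b,d)\in\mathrm{Dgm}_k(f)}\phi_t(d-b)\theta(b,d),\qquad\Delta_{t,k}=|F_{t,k}(f+h)-F_{t,k}(f)|.$$

Bars of $f$ and $g$ on $V_n$ have length at most $2$. It thus suffices to bound the sum of $\Delta_{t,n}$ over dyadic $t\le2$. We prove three estimates.

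**Total variation.** On $K_k$ we have $\mathrm{TV}(h)\lesssim\eta k^{D-1}$. For $\phi=\phi_t$, the integral in Theorem 4.2 is $\lesssim t^{q-1}$. With Lemma A.1, this gives, for every $k$,

$$\Delta_{t,k}\lesssim\eta k^{D-1}t^{q-1}+\eta t^q\min\{k,1/t\}^D\lesssim\eta k^{D-1}t^{q-1}.\tag{2}$$

**Bottleneck distance.** The function $(b,d)\mapsto\phi_t(d-b)\theta(b,d)$ has Lipschitz constant $\lesssim t^{q-1}$ and vanishes when $d-b\le t/2$. Consider two diagrams of $2$-Lipschitz functions, on any grids, at bottleneck distance at most $\rho$. By Lemma A.1, only $\lesssim t^{-D}$ matched pairs contribute to the difference of their readouts. That difference is therefore $\lesssim\rho\,t^{q-D-1}$. In particular,

$$\Delta_{t,n}\lesssim\eta\,t^{q-D-1}.\tag{3}$$

**Coarsening.** Let $k=\lceil\eta^{-1/D}/t\rceil\asymp\eta^{-1/D}/t$. If $k\le n$, use Lemma A.1 and the preceding paragraph to pass from $K_n$ to $K_k$, and then apply (2):

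$$\Delta_{t,n}\lesssim\frac{t^{q-D-1}}k+\eta k^{D-1}t^{q-1}\lesssim\eta^{1/D}t^{q-D}.\tag{4}$$

If $k>n$, the same bound follows directly from (2) at resolution $n$.

**Combining the estimates.** We have shown that $\Delta_{t,n}\lesssim\min\{A_1,A_2,A_3\}$, where

$$A_1=\eta n^{D-1}t^{q-1},\qquad A_2=\eta^{1/D}t^{q-D},\qquad A_3=\eta t^{q-D-1}.$$

If $q\ge D+1$, then $A_3\lesssim\eta=R_n\omega_n(\eta)$. Otherwise, we take geometric means that cancel $t$.

- If $q<D$, the choice $\lambda=\frac{q-1}{D-1}$ gives $A_1^{1-\lambda}A_2^\lambda=R_n\eta^{1-\kappa}$.
- If $q\ge D$, the choice $\lambda=q-D$ gives $A_2^{1-\lambda}A_3^\lambda=R_n\eta^{1-\kappa}$.
- In both cases, $\lambda=\frac{q-1}D$ gives $A_1^{1-\lambda}A_3^\lambda=\eta\, n^{(D-1)(D+1-q)/D}=R_n\eta n^\kappa$.

Hence $\Delta_{t,n}\lesssim R_n\omega_n(\eta)$ at every scale. There are $\lesssim\log(en/\eta)$ dyadic scales in $(\eta/n,2]$. The smaller scales contribute in total

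$$\lesssim\sum_{t\le\eta/n}n^Dt^q\lesssim R_n\eta\le R_n\omega_n(\eta).\qquad∎$$

## B Proofs of capacity bounds

*Proof of Theorem 5.1.* Theorem 4.3 with $g=0$, $\eta=1$ and $\theta\equiv1$ gives

$$\sum_{(b,d)\in\mathrm{Dgm}^j(f)}(d-b)^q\lesssim R_n\log(en)\qquad\text{whenever }\|f\|_{\rm BL}\le1.\tag{5}$$

The members of $\Theta$ are uniformly bounded and Lipschitz on $[-1,1]^2$. They therefore have a supremum-norm $\eta$-cover on that square of log-size $\lesssim\eta^{-2}$ (Kolmogorov and Tikhomirov, 1959). By (5), replacing every $\theta_j$ by its nearest cover element changes the normalized output by $\lesssim\eta\log(en)$.

By Theorem 4.3, replacing the filtration by its nearest element of a BL cover changes the output on each sample by $\lesssim\omega_n(\eta)\log(en/\eta)$. Since $\eta\le\omega_n(\eta)$, the product of these covers has the claimed radius and size. ∎

**Lemma B.1.** *For $\mathcal G\in\{\mathcal G_{\rm lin},\mathcal G_{\rm net}\}$ and $0<\eta\le1$,*

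$$\log\mathcal N_{\rm BL}(\mathcal G,\eta,m)\lesssim\eta^{-2}\log^2(emn/\eta).$$

*Proof.* We need an $\ell_\infty$ cover of the numbers $g_{x_i}(v)$ and $n\big(g_{x_i}(v')-g_{x_i}(v)\big)$ for $v\sim v'$. There are $N\le(D+1)m(n+1)^D$ of them.

For $\mathcal G_{\rm lin}$, they are inner products of $w$ with the vectors $z=x_i(v)$ and $z'=n(x_i(v')-x_i(v))$. These vectors have norm at most one, so (1) applies.

For a single neuron, the numbers are $\psi(\langle w,z\rangle)$ and $\Phi(\langle w,z\rangle,\langle w,z'\rangle)$, where

$$\Phi(y,y')=n\big(\psi(y+y'/n)-\psi(y)\big).$$

Both partial derivatives of $\Phi$ are bounded by one on $[-1,1]^2$. The vector contraction inequality (Maurer, 2016) bounds the Rademacher complexity of a Lipschitz function of two coordinates by a constant times the sum of their complexities. On any $k$ of the $N$ points, single neurons therefore have Rademacher complexity $\lesssim k^{-1/2}$.

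The class of single neurons contains zero, so taking its absolute convex hull at most doubles this bound. A $\gamma$-shattered set has Rademacher complexity at least $\gamma$. The fat-shattering dimension of the network class at scale $\gamma$ is thus $\lesssim\gamma^{-2}$.

Finally, Alon et al. (1997) show that a $[-1,1]$-valued class with fat-shattering dimension at most $d\ge1$ at scale $c\eta$ has $\log\mathcal N_\infty(\eta,N)\lesssim d\log^2(eN/\eta)$, where $c>0$ is an absolute constant. This gives the claim. ∎

*Proof of Corollary 5.2.* Let $\Lambda=\log(emn)$, $I=\lceil\frac12\log_2m\rceil$ and $\varepsilon_i=C\Lambda\,\omega_n(2^{-i})$. By (5), the class is bounded by $\varepsilon_0$. Theorem 5.1 and Lemma B.1 give

$$\log\mathcal N_\infty(\mathcal F_{\mathcal G},\varepsilon_i,m)\lesssim4^i\Lambda^2\qquad(i\le I).$$

Each of the $I\lesssim\Lambda$ summands in Lemma 2.1 is then

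$$\lesssim\frac{\Lambda^2\,2^i\omega_n(2^{-i})}{\sqrt m}=\frac{\Lambda^2\min\{n,2^i\}^\kappa}{\sqrt m}\lesssim\Lambda^2\omega_n(m^{-1/2}).$$

The remaining term satisfies $\varepsilon_I\lesssim\Lambda\,\omega_n(m^{-1/2})$. ∎

## C Proofs of lower bounds

### C.1 Proof of Proposition 6.1

If $D=1$ or $q\ge D+1$, then $R_n\omega_n(\eta)=\eta$. Take $u(v)=\min\{v_1,1-v_1\}$ and $h=\eta u$. There is one finite bar, of length at least $1/3$, and adding $h$ multiplies its length by $1+\eta$. This proves the claim in these cases. From now on, assume $D\ge2$ and $q<D+1$.

**Parameters.** Set

$$k=\min\{n,1/\eta\},\qquad r=\max\{2,\lfloor(k/14)^{1/D}\rfloor\},\qquad B=r^{D-1}.$$

Then $r^D\asymp k$ and $14r^D\le n$. If $q\le D$, let $\rho=2/n$. If $q>D$, let $\rho$ be the largest multiple of $2/n$ not exceeding $1/(7r^D)$, so that $\rho\asymp1/k$. In both cases, put

$$t=r\rho,\qquad L=7Bt\le1,\qquad\lambda=\min\{1,\eta r^D\}\asymp\eta k,\qquad\zeta=\lambda\rho/2.$$

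**One tile.** Consider the box $[0,L]\times[-t,3t]^{D-1}$. In its cross-section, let

$$Y=\rho\cdot\big(\{r+1,\dots,2r\}\times\{0,\dots,r-1\}^{D-2}\big),\qquad|Y|=B.$$

Take a self-avoiding path in the lattice $\rho\mathbb Z^{D-1}$ that runs straight from the origin to the corner $((r+1)\rho,0,\dots,0)$ of $Y$ and then snakes through $Y$. Label the points of $Y$ as $y_1,\dots,y_B$ in *reverse* order of visit. Let $Q_i$ be the initial part of the path ending at $y_i$.

For $i\le B$, let $z_i=(2B+3i)t$, and call $p_i=(z_i,0)$ a *center*. Let $\Omega_i$ consist of the grid vertices in the following three pieces:

- the ball $\{v:\|v-p_i\|_1\le t\}$;
- the connector $\{z_i\}\times Q_i$;
- the channel $[z_i,L]\times\{y_i\}$.

Each $\Omega_i$ is connected in the grid graph. For $i<i'$, the sets $\Omega_i$ and $\Omega_{i'}$ are at distance at least $\rho$, for the following reasons.

- Balls and connectors with different indices are separated by at least $t$ in the first coordinate.
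- Distinct channels have distinct lattice points as cross-sections.
- Every channel is at distance at least $\rho$ from every ball, since $\|y\|_1\ge t+\rho$ on $Y$.
- Channel $i'$ starts at least $3t$ beyond connector $i$.
- Channel $i$ is at distance at least $\rho$ from connector $i'$, since the lattice point $y_i$ does not lie on $Q_{i'}$.

**Packing the tiles.** Place $J_0=\lfloor1/L\rfloor$ consecutive slabs of thickness $L$ in the cube. Fill each slab with $\lfloor1/(4t)\rfloor^{D-1}$ translates of the tile. This produces sets $\Omega_1,\dots,\Omega_J$ with centers $p_1,\dots,p_J$, where

$$J\gtrsim t^{-D},\qquad J\ge BJ_0\ge2J_0.$$

Within its tile, each set lies in $[2Bt,L]\times[-t,2t]^{D-1}$. Hence all $J$ sets are pairwise at distance at least $\rho$.

Let $S$ be the set of grid vertices whose first coordinate lies in $\{L,2L,\dots,J_0L\}$, and put $\Omega=S\cup\bigcup_i\Omega_i$. Every channel ends on $S$. Thus $\Omega$ has at most $J_0$ components, and each contains a center. Every center is at distance at least $2Bt$ from $S$.

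**The two functions.** Define

$$u(v)=\min\Big\{\frac\rho2,\ \ \mathrm{dist}(v,\Omega),\ \ \min_i\|v-p_i\|_1-t\Big\},\qquad h(v)=\zeta\min\Big\{1,\ \Big(2-\frac{\mathrm{dist}(v,S)}{Bt}\Big)_+\Big\}.$$

Then $\|u\|_{\rm BL}\le1$ and $\|h\|_{\rm BL}\le\zeta/(Bt)=\lambda/(2r^D)\le\eta$. Let $g=u+h$, so that $g\ge u$. Both $u$ and $g$ have minimum $-t$, attained exactly at the centers.

**Counting bars.** For $f\in\{u,g\}$ and $s\ge-t$, let $c_f(s)$ be the number of components of $\{f\le s\}$ that contain a center. This is the number of bars born at $-t$ and alive at $s$, including the one infinite bar. Therefore

$$F^0_1(f)\ge\int_{-t}^\infty q(s+t)^{q-1}\big(c_f(s)-1\big)\,ds.\tag{6}$$

A nonempty sublevel set of $u$ is a union of balls around the centers, a neighborhood of $\Omega$, or the whole grid. In each case, every component contains a center. So all bars of $u$ are born at $-t$, and (6) is an equality for $u$. Moreover, $c_u(s)\le J_0$ for $s\ge0$. Since $g\ge u$, we also have $c_g(s)\ge c_u(s)$ for all $s\ge-t$.

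We claim that $c_g(s)=J$ for $0\le s<\zeta$. Within distance $\rho/2$ of $S$, we have $u\ge0$ and $h=\zeta$, so $g\ge\zeta$ there. A vertex with $g<\zeta$ has $u<\rho/2$, so it must lie at distance less than $\rho/2$ from some $\Omega_i$. Since $\rho/2$ is a multiple of $1/n$, that distance is at most $\rho/2-1/n$. Two such vertices associated with different sets $\Omega_i$ are at least $2/n$ apart, and so are not adjacent. This proves the claim.

Subtracting the two instances of (6) gives

$$F^0_1(g)-F^0_1(u)\ge(J-J_0)\,q\,t^{q-1}\zeta\gtrsim\lambda\,r^{q-D-1}\rho^{q-D}\asymp\eta\,k^{(q-1)/D}\rho^{q-D}.$$

If $q\le D$, the right side is $\asymp\eta k^{(q-1)/D}n^{D-q}$. If $q>D$, it is $\asymp\eta k^{(D-1)(D+1-q)/D}$. In both cases, this is $R_n\omega_n(\eta)$. ∎

### C.2 Proof of Theorem 6.2

Let $\eta=(2m)^{-1/2}$, and take $u,h$ from Proposition 6.1. Choose orthonormal vectors $e_0,\dots,e_{2m}$ in $\mathcal H$. For $1\le i\le2m$ and $\xi\in\{0,1\}^{2m}$, define

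$$x_i(v)=\frac{u(v)e_0+\eta^{-1}h(v)e_i}{\sqrt2},\qquad w_\xi=\frac{e_0+\eta\sum_i\xi_ie_i}{\sqrt2}.$$

Then $\|x_i\|_{\rm BL}\le1$, $\|w_\xi\|\le1$, and $\langle w_\xi,x_i(\cdot)\rangle=(u+\xi_ih)/2$.

Take $\theta_0\equiv1$ and $\theta_j\equiv0$ for $j\ge1$. The layer with weights $w_\xi$ outputs $Y_{\xi_i}$ on $x_i$, where

$$Y_0=\frac{F^0_1(u)}{2^qR_n},\qquad Y_1=\frac{F^0_1(u+h)}{2^qR_n},\qquad Y_1-Y_0\gtrsim\omega_n(\eta).$$

Let $\mathcal D_\xi$ be uniform on the pairs $(x_i,Y_{\xi_i})$. This layer has risk zero on $\mathcal D_\xi$.

Now draw $\xi$ uniformly at random. With probability at least $1/2$, the index $i$ of a test point does not occur among the $m$ training samples. In that event, $\xi_i$ is uniform given everything the learner has seen. By the triangle inequality for the loss, any prediction then has expected loss at least $\frac12\min\{1,Y_1-Y_0\}$. Hence for some $\xi$, the learner's expected risk is at least

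$$\tfrac14\min\{1,Y_1-Y_0\}\gtrsim\omega_n\big((2m)^{-1/2}\big)\gtrsim\frac{\min\{n,\sqrt m\}^\kappa}{\sqrt m}.\qquad∎$$
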